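# Electric vehicle charging: does turning cars away help those that get in?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parking lot with limited power can admit fewer electric vehicles (EVs) in two ways: by having fewer spaces, or by attracting less traffic. We ask whether the admitted EVs benefit, assuming Poisson arrivals and equal sharing of power. Removing a space never hurts them, for any joint distribution of parking time (with finite mean) and energy demand. Moreover, one unit of power always compensates for one extra space. Reducing traffic never hurts them if parking times are exponential and independent of the demands. Neither assumption can be dropped, and in general less traffic can lower the probability of a full charge by an arbitrarily large factor. In the Markovian model, blocking is at least as good as rejecting the same fraction of EVs at random, which yields sharper performance bounds.

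## 1 Introduction

EVs often stay parked after their batteries are full. A charging facility can therefore install more chargers than its grid connection can feed at once. Aveklouris, Nakahira, Vlasiou and Zwart [2] model such a facility as an Erlang loss system in which the uncharged EVs share the available power. Their performance measure is the *success probability*: the probability that an admitted EV departs fully charged. We ask whether this probability must improve when more EVs are turned away.

The closest results are Markovian. It is stated in [2], and proved in [3], that a finite lot does at least as well as an infinite one. In [3], a second lower bound is obtained from a lot that is always full. Both papers also give fluid and diffusion approximations. In the case study [1], adding a socket behind a fixed connection reduces the number of completed charges.

Monotonicity has also been studied in queues without a separate parking layer. Multiserver queues with impatience are treated in [4, 8], and processor sharing with admission thresholds in [6]. Counterexamples to expected monotonicity properties are given in [13] for finite waiting rooms, and in [7] for admission control with workload-dependent balking.

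Two features make the present question different. First, the success probability is an average over admitted EVs, and a larger lot admits different EVs. Second, a fully charged EV helps its neighbors, because it keeps a competitor for power out of its space. Additional traffic thus has two opposing effects.

We show that spaces and traffic behave differently. Performance is monotone in the number of spaces for general, possibly dependent, parking times and demands. It is monotone in the arrival rate when parking times are exponential and independent of the demands, but not in general. In the Markovian case, the heuristic of [2, 3] that replaces offered traffic by admitted traffic gives rigorous bounds on both sides. The main idea is to couple two lots at the departure of a typical admitted EV and to run them backwards in time.

## 2 Model description

A lot has $K\in\{1,2,\dots,\infty\}$ spaces and power $M>0$. EVs arrive according to a Poisson process with rate $\lambda$, and those that find the lot full are lost. Each EV has a parking time $B>0$ and a demand $D\ge0$. The pairs $(B,D)$ are i.i.d. with law $F$ and independent of the arrival epochs, and $m:=\mathbb E[B]<\infty$. An admitted EV stays for exactly its parking time.

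Let $Q(t)$ be the number of parked EVs. Let $U(t)$ be the number of them that are *uncharged*, i.e., have received less than their demand. Each uncharged EV receives energy at rate $r_M(U(t))$, where
$$r_M(u):=\min\{1,M/u\}.$$
The total power drawn is $f(U(t))$, with $f(u):=\min\{u,M\}$. The system regenerates when it empties, and we work with its stationary version on $\mathbb R$. We call the model *Markovian* if $B$ and $D$ are independent and exponential with rates $\mu$ and $\nu$.

Let $X(\lambda,K,M)$ be the energy received by a typical admitted EV, in the Palm sense. The pair $(B,D)$ of this EV has law $F$, and the success probability is
$$P_s(\lambda,K,M):=\mathbb P\big(X(\lambda,K,M)=D\big).$$
We always have $P_s\le\mathbb P(B\ge D)$, with equality if $M\ge K$.

For two lots, we write $X\preceq X'$ if their typical EVs can be coupled so that they have the same $(B,D)$ and $X\le X'$ almost surely. This implies $P_s\le P_s'$, both overall and within every class of drivers defined through $(B,D)$.

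## 3 Main results

We vary the number of spaces first and the arrival rate next, and then compare the two. The proofs are in Section 5.

### 3.1 The number of spaces

**Theorem 3.1.** *For every $F$, $\lambda$, $M$ and finite $K$,*
$$X(\lambda,\infty,M)\preceq X(\lambda,K+1,M)\preceq X(\lambda,K,M)\preceq X(\lambda,K+1,M+1).$$

In particular, the infinite-lot lower bound of [2, 3] needs no Markovian assumption.

The theorem also gives a distribution-free rule for investment. Fix a target $p\le\mathbb P(B\ge D)$ and let $M^*(K):=\inf\{M:P_s(\lambda,K,M)\ge p\}$. Then
$$M^*(K)\le M^*(K+1)\le M^*(K)+1.$$
The increment $1$ cannot be lowered: if $D=B$ and $p=1$, then $M^*(K)=K$.

Theorem 3.1 is not a sample-path property. Suppose that EVs arrive at times $0$, $0.1$ and $1.9$ modulo $10$, with $B=2$, $D=1.5$ and $M=1$. With two spaces no EV gets fully charged, while with three spaces one third of them do.

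### 3.2 The arrival rate

**Theorem 3.2.** *Suppose that $B$ is exponential and that $D$ is independent of $B$, with any distribution. If $\lambda\le\lambda'$, then for all $K$ and $M$,*
$$X(\lambda',K,M)\preceq X(\lambda,K,M).\tag{1}$$

Without these assumptions the conclusion can fail, even with two spaces.

**Theorem 3.3.** *Let $K=2$.*

*(i) Suppose that $B$ is unbounded and $\mathbb E[B-t\mid B\ge t]>m$ for all large $t$. Then (1) fails for some deterministic demand, some $M\in(1,2)$ and some $\lambda<\lambda'$.*

*(ii) Let $B$ be exponential with mean $1$, and let $D=B\mathbf 1_{\{B\le\delta\}}$ for some $\delta>0$. Then $P_s(\lambda,2,1)$ is strictly increasing in $\lambda$ for all large $\lambda$.*

*(iii) Let $D\equiv1$. For every $\varepsilon>0$ there are a three-point distribution for $B$ and rates $\lambda<\lambda'$ such that*
$$P_s(\lambda,2,1)<\varepsilon\,\mathbb P(B\ge D),\qquad P_s(\lambda',2,1)>(1-\varepsilon)\,\mathbb P(B\ge D).$$

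Part (i) concerns the distribution of the received energy, while (ii) and (iii) concern the success probability itself. Part (i) covers lognormal laws, as well as Pareto laws and nondegenerate mixtures of exponentials with finite mean. Thus, among mixtures of exponentials, the conclusion of Theorem 3.2 characterizes the exponential law.

The mechanism is the same in all three parts. Heavier traffic makes it more likely that the neighboring space is held by an EV that needs no more power.

### 3.3 Blocking versus random rejection

Let $P_K$ be the blocking probability, and let $\lambda_e:=\lambda(1-P_K)$ be the rate of admitted EVs. An infinite lot that rejects each EV independently with probability $P_K$ admits the same traffic. Its success probability is $P_s(\lambda_e,\infty,M)$.

**Theorem 3.4.** *Consider the Markovian model with $K<\infty$, and put*
$$\bar P:=\min\Big\{\frac{\nu}{\mu+\nu},\frac{\nu M}{\lambda_e}\Big\}.$$
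*Then*
$$\bar P-\frac{\nu}{2\sqrt{\lambda_e(\mu+\nu)}}\le P_s(\lambda_e,\infty,M)\le P_s(\lambda,K,M)\le\bar P.\tag{2}$$

The middle inequality is the substantial one, and it gives an explicit bound. Put $g(u):=\mu u+\nu f(u)$, and let $\tilde U$ have the Erlang A type distribution
$$\tilde p(u)\propto\prod_{j=1}^u\frac{\lambda_e}{g(j)},\qquad u\ge0.\tag{3}$$
Then $P_s(\lambda_e,\infty,M)=1-\mu\,\mathbb E[\tilde U]/\lambda_e$. By Theorem 3.2, this is never below the bound $P_s(\lambda,\infty,M)$ of [2, 3].

The quantity $\bar P$ is the modified fluid approximation of [2]. Hence that approximation never underestimates the success probability, and its error is $O(\lambda_e^{-1/2})$, uniformly in $K$ and $M$.

### 3.4 Numerical examples

Take the critically loaded Markovian lot with $K=\lambda=10$, $M=4$ and $\mu=\nu=1$, for which $\lambda_e\approx7.85$. Theorem 3.4 raises the infinite-lot lower bound from about $0.37$ to about $0.42$. The upper bound is $0.5$.

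In the example behind Theorem 3.3(iii), $\mathbb P(B\ge D)$ is small. The effect is also visible when every EV stays long enough to be charged at full power. Let $K=2$, $M=1$ and $D\equiv1$. Let $B=L$ with probability $9/L$, and $B=1$ otherwise. By (7) below, for large $L$ the success probability is about $0.85$ at $\lambda=0.7$ and about $0.90$ at $\lambda=100$.

## 4 Discussion and extensions

An operator who closes spaces cannot harm the typical admitted driver. An operator who thins the traffic at random can, and Theorem 3.2 shows that a Markovian model will never reveal this.

The proof of Theorem 3.1 uses only two properties of equal sharing. The rate of an EV does not increase when its set of uncharged competitors grows. It also does not decrease when one competitor and one unit of power are added together. Both properties hold if an EV with $j$ uncharged EVs ahead of it receives rate $\min\{1,(M-j)^+\}$, where EVs are ranked by arrival time or by departure time. Theorem 3.1 therefore also covers first-come-first-served and earliest-deadline-first charging.

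We do not know whether any non-exponential parking distribution satisfies (1) for all independent demands and all $K$ and $M$.

## 5 Proofs

We identify an EV with the triple $(a,b,d)$ of its arrival time, parking time and demand. It is parked during $[a,a+b)$. A *configuration* is a set of EVs such that finitely many are parked in any bounded interval, and there are arbitrarily early times at which none is parked. A configuration and a power level determine the energy $x_i(t)$ that EV $i$ has received by time $t$.

### 5.1 Two lemmas

The first lemma is a standard sample-path comparison.

**Lemma 5.1.** *Let $\omega$ and $\omega'$ be configurations.*

*(i) Suppose that both have power $M$. Suppose also that each EV $i$ of $\omega$ has its own partner in $\omega'$, with the same arrival time and demand and with the same or a later departure time. Then $x_i\ge x_i'$ throughout the stay of $i$, where $x_i'$ refers to the partner. Moreover, $U(t)\le U'(t)$ for all $t$.*

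*(ii) Suppose that $\omega\subset\omega'$, that at most one EV of $\omega'\setminus\omega$ is parked at any time, and that the power levels are $M$ and $M+1$, respectively. Then $x_i\le x_i'$ for all $i\in\omega$.*

*Proof.* Start at a time when $\omega'$, and hence $\omega$, is empty. We use induction over the arrival, departure and charge completion epochs of the two systems. These epochs are locally finite, and all rates are constant between them. An arriving EV has energy $0$ in both systems.

(i) Suppose that the energy inequalities hold at one epoch. Then each uncharged EV of $\omega$ has an uncharged partner, so $U\le U'$ until the next epoch. Such an EV is charged at rate $r_M(U)\ge r_M(U')$. A fully charged EV has $x_i=d_i\ge x_i'$. Hence the inequalities persist.

(ii) Suppose that the inequalities hold at one epoch. Then an EV of $\omega$ that is uncharged in $\omega'$ is also uncharged in $\omega$, so $U'\le U+1$. Since $r_{M+1}(u+1)\ge r_M(u)$ for $u\ge1$, the inequalities persist as in (i). ∎

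Next we describe the lot as seen by a typical EV. Let $H_T$ be the law of an EV for which $(b,d)$ has density $b/m$ with respect to $F$, and the age $T-a$ is uniform on $(0,b)$. An *equilibrium state with $c$ spaces at time $T$* consists of $N_c$ independent EVs with law $H_T$, where
$$\mathbb P(N_c=q)\propto\frac{(\lambda m)^q}{q!},\qquad 0\le q\le c.\tag{4}$$
By the insensitivity theorem for the Erlang loss system [10], this is the law of the set of EVs parked at time $T$ in a stationary lot with $c$ spaces.

A *backward run* with capacity $c(\cdot)$ extends a given set of EVs parked at time $T$, as follows. Take an independent Poisson process of rate $\lambda$ on $(-\infty,T)$, with i.i.d. marks $(b,d)$ of law $F$. Scan its points $s$ in decreasing order. Accept the candidate $(s-b,b,d)$ if and only if fewer than $c(s)$ of the EVs included so far are parked at time $s$.

**Lemma 5.2.** *(a) In a stationary lot with $c$ spaces, the EVs admitted up to time $T$ are distributed as an equilibrium state with $c$ spaces at time $T$, extended by a backward run with capacity $c$.*

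*(b) Suppose that the typical admitted EV of a lot with $K$ spaces is $(0,b,d)$. The other EVs admitted up to time $b$ are distributed as an equilibrium state with $K-1$ spaces at time $b$, extended by a backward run with capacity $K-1$ on $(0,b)$ and $K$ on $(-\infty,0]$. In particular, those parked at some time in $[0,b]$ are distributed as in a stationary lot with $K-1$ spaces.*

*Proof.* Part (a) is the classical reversibility of the loss system [9, 11]. We include the argument because we need it with the marks attached.

Consider a busy period $[0,\ell)$ in which $n$ EVs are admitted, at times $0=a_1<\dots<a_n$. As reference measure, take Lebesgue measure for $(a_2,\dots,a_n)$ and $F$ for each $(b_i,d_i)$. The busy period has density
$$\lambda^{n-1}\exp\Big(-\lambda\int_0^\ell\mathbf 1_{\{Q(t)<c\}}\,dt\Big)$$
on the set where the union of the stays is an interval and $Q\le c$.

Replace each $a_i$ by $\ell-a_i-b_i$, and relabel the EVs in order of arrival. For fixed marks, this map is piecewise affine with determinant $\pm1$, so it preserves the reference measure. It reverses the path of $Q$, so it preserves the density and its support up to null sets. A busy period is therefore invariant in law under time reflection.

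The stationary lot is a stationary alternating sequence of independent busy periods and exponential idle periods, so it too is invariant under reflection. After time $T$, it evolves from an equilibrium state, driven by independent Poisson arrivals. Since $H_T$ is invariant under reflection about $T$, reflecting this description gives (a).

For (b), recall that Poisson arrivals see time averages. The EVs admitted before time $0$ therefore form a stationary lot conditioned on having a free space at time $0$, independently of $(b,d)$. Conditioning $N_K$ on $N_K<K$ gives the law of $N_{K-1}$. By (a), these EVs consist of an equilibrium state $\xi$ with $K-1$ spaces at time $0$, extended by a backward run with capacity $K$.

During $(0,b)$, the other EVs have $K-1$ spaces at their disposal. Given $\xi$, their evolution is independent of the backward run. Hence the other EVs parked at some time in $[0,b]$ are distributed as in a stationary lot with $K-1$ spaces. By (a), they can be generated from an equilibrium state at time $b$ by a backward run on $(0,b)$. Appending the backward run from $\xi$ proves (b). ∎

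Running a reversible queue backwards is also a known device in exact simulation [12]. Here we use it to compare Palm distributions.

### 5.2 Proof of Theorem 3.1

Let $k\in\{1,\infty\}$. We use the classical ordered-hunting coupling of loss systems. Offer the same candidates to two systems with capacities $c$ and $c+k$, and consider the following property:

$(*)$ The larger system contains all EVs of the smaller one, and at most $k$ others.

This property is preserved. If the smaller system accepts a candidate, the larger one holds fewer than $c+k$ EVs and accepts it too. If only the larger system accepts, the smaller one holds $c$ EVs, so afterwards the difference is still at most $k$. The end of a stay also preserves $(*)$. The argument applies in either direction of time, and is unaffected if both capacities increase by one at the same moment.

First apply it forwards, to initially empty systems with capacities $K-1$ and $K-1+k$ and exponential stays of mean $m$. Any limit point of the joint law of their occupancies, as $t\to\infty$, is a coupling with
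$$N_{K-1}\le N_{K-1+k}\le N_{K-1}+k.$$

Now give the typical EVs of the lots with $K$ and $K+k$ spaces the same triple $(0,b,d)$. By the coupling just obtained, the two equilibrium states in Lemma 5.2(b) can be chosen to satisfy $(*)$. Extend them by backward runs with the same candidates, and add the typical EV to both. This gives configurations $\omega\subset\omega'$ in which at most $k$ EVs of $\omega'\setminus\omega$ are parked at any time. Arrivals after time $b$ do not affect the typical EV.

Lemma 5.1(i) gives $X(\lambda,K+k,M)\preceq X(\lambda,K,M)$. As $K$ is arbitrary, the first two relations follow. For $k=1$, Lemma 5.1(ii) gives the third. ∎

### 5.3 Proof of Theorem 3.2

In forward time, the quieter lot may admit an uncharged EV while the busier lot is full of charged ones. This breaks the natural coupling. In backward time, the corresponding event only makes an EV of the busier lot stay longer.

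**Lemma 5.3.** *Let $B$ be exponential with rate $\mu$ and independent of $D$. Consider two backward runs from time $T$ with rates $\lambda\le\lambda'$ and a common capacity of one of the forms in Lemma 5.2. Suppose that they start from $n\le n'$ independent EVs with law $H_T$, where $n'$ does not exceed the initial capacity. Then the resulting configurations can be coupled so that they satisfy the hypothesis of Lemma 5.1(i).*

*Proof.* Under $H_T$, the age and the residual parking time are independent and exponential with rate $\mu$. In backward time, each run is therefore a Markov jump process. Every EV present disappears at rate $\mu$, and the moment at which it disappears is its arrival time.

We construct the two runs jointly, so that each EV present in the first is paired with its own EV in the second. Initially, form $n$ pairs and give partners the same departure time. The transitions are as follows.

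- Each pair disappears jointly at rate $\mu$. Each unpaired EV of the second run disappears at rate $\mu$.
- At rate $\lambda$, a candidate is offered to both runs. If both have room, the two new EVs form a pair. If only the first has room, the second must contain an unpaired EV, and we pair the new EV with one such EV. If the first has no room, neither has the second.
- At rate $\lambda'-\lambda$, a candidate is offered to the second run only. If accepted, it is unpaired.

Each run has the correct transition rates whatever the state of the other, so it has the correct law. No EV is paired twice. Partners disappear together, so they have the same arrival time. The partner in the second run is already present when the pair forms, so its departure time is the same or later.

Finally, give the EVs of the second run i.i.d. demands, independently of everything else, and copy these demands to their partners. The pairing is injective and $D$ is independent of $B$, so both configurations have the correct law. ∎

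The law (4) increases with $\lambda$ in the likelihood ratio order, and hence stochastically. The initial numbers of EVs in Lemma 5.2(b) can therefore be coupled so that $n\le n'$. Apply Lemma 5.3, add the same typical EV to both configurations, and use Lemma 5.1(i). This proves (1). ∎

### 5.4 Proof of Theorem 3.3

Let $K=2$ and $1\le M<2$. By Lemma 5.2(b), the other space behaves as a stationary one-space lot during the stay of the typical EV. Up to a null event, a typical EV with $b\le d$ receives energy $b$ if and only if the other space holds no uncharged EV during $(0,b)$.

**(i)** Choose $d$ such that $\mathbb P(B\le d)>0$ and the hypothesis holds for all $t\ge d$. Let $D\equiv d$, and consider the event $A:=\{B\le d,\ X=B\}$. Since $X\le B$, relation (1) would imply that $\mathbb P(A)$ is nonincreasing in $\lambda$.

An EV with parking time $B'$ is uncharged during an initial part of its stay. The length of this part lies between $\min\{B',d\}$ and $\min\{B',2d/M\}$.

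Suppose for a moment that the length were exactly $\min\{B',z\}$, and put $\tau=1/\lambda$. The cycles between admissions to the other space have mean length $m+\tau$. Each cycle ends with an interval of length $(B'-z)^++\tau Z$ that is free of uncharged EVs, where $Z$ is standard exponential. By the renewal-reward theorem, $\mathbb P(A)$ would equal
$$\psi(\tau,z):=\frac{\mathbb E\big[\big((B'-z)^++\tau Z-B\big)^+;\,B\le d\big]}{m+\tau},$$
where $B$, $B'$ and $Z$ are independent and $B'$ is distributed as $B$. In the actual system, we therefore have
$$\psi(1/\lambda,2d/M)\le\mathbb P(A)\le\psi(1/\lambda,d).\tag{5}$$

By dominated convergence, $\psi$ is continuous, and the right derivative of $\psi(\cdot,d)$ at $0$ equals
$$\frac{m\,\mathbb P(B'\ge d+B,\ B\le d)-\mathbb E[(B'-d-B)^+;\,B\le d]}{m^2}.$$
This is negative, by the hypothesis applied at $t=d+B$. So $\psi(\tau,d)<\psi(0,d)$ for some $\tau>0$. By continuity, there are $\tau'\in(0,\tau)$ and $z\in(d,2d)$ with $\psi(\tau',z)>\psi(\tau,d)$.

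Take $M=2d/z$, $\lambda=1/\tau$ and $\lambda'=1/\tau'$. By (5), $\mathbb P(A)$ is strictly larger at $\lambda'$ than at $\lambda$.

**(ii)** Call an EV *short* if $B\le\delta$ and *long* otherwise, and put $\alpha:=1-e^{-\delta}$. Long EVs need no power, while short EVs are uncharged throughout their stay. For $s\le\delta$, the probability that an initially empty space receives no short EV within time $s$ is
$$h(s)=e^{-\lambda s}+(1-e^{-\lambda s})e^{-\delta}=e^{-\delta}+\alpha e^{-\lambda s}.$$

The other space is empty at time $0$ with probability $1/(1+\lambda)$. Given that it is occupied, the occupant is long and has residual parking time in $dy$ with probability $e^{-\max\{y,\delta\}}dy$. A typical EV with parking time $b\le\delta$ therefore succeeds with probability
$$\begin{aligned}q(b)&=\frac{h(b)+\lambda e^{-\delta}\big(\delta+1-b+\int_0^bh(s)\,ds\big)}{1+\lambda}\\&=e^{-\delta}(\delta+1-\alpha b)-\frac{e^{-\delta}(\delta-\alpha-\alpha b)-\alpha^2e^{-\lambda b}}{1+\lambda}.\end{aligned}$$

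Since $P_s=e^{-\delta}+\int_0^\delta q(b)e^{-b}\,db$, we obtain
$$P_s(\lambda,2,1)=C-\frac{\alpha^2\gamma}{1+\lambda}+\frac{\alpha^2\big(1-e^{-(1+\lambda)\delta}\big)}{(1+\lambda)^2}.\tag{6}$$
Here $C$ does not depend on $\lambda$, and $\gamma:=e^{-\delta}(\delta\coth(\delta/2)-2)$. We have $\gamma>0$ because $\tanh x<x$ for $x>0$. The derivative of (6) is positive whenever $1+\lambda\ge2/\gamma$.

**(iii)** Let $B_0$ take values in $(0,1]$, with mean $m_0$ and $\mathbb P(B_0=1)>0$. Fix $\theta>0$. For large $L$, let $B=L$ with probability $\theta/L$, and $B=B_0$ otherwise. Then $m\to m_0+\theta$ as $L\to\infty$. EVs with $B<1$ always fail, and EVs with $B=L$ are fully charged by age $2$.

For a typical EV with $B=1$, there are three possibilities at time $0$.

- With probability $1/(1+\lambda m)$, the other space is empty. The EV then succeeds with probability $e^{-\lambda}$.
- With probability $\lambda\theta/(1+\lambda m)$, the other space holds an EV with parking time $L$, whose age is uniform on $(0,L)$. Success is certain if this age lies in $[2,L-1]$.
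- Otherwise, the other space holds an uncharged EV, and the typical EV fails.

Since $\mathbb P(B=L)\to0$, it follows that
$$\lim_{L\to\infty}\frac{P_s(\lambda,2,1)}{\mathbb P(B\ge1)}=R(\lambda):=\frac{e^{-\lambda}+\lambda\theta}{1+\lambda(m_0+\theta)}.\tag{7}$$

For $\eta\in(0,1)$, take $\theta=\eta^2$. Let $B_0=1$ with probability $\eta^3$, and $B_0=\eta^3$ otherwise. Then $m_0\le2\eta^3$, so
$$R(\eta^{-1})\le e^{-1/\eta}+\eta,\qquad R(\eta^{-3})\ge\frac1{1+3\eta}.$$
Choosing $\eta$ small and then $L$ large completes the proof. ∎

### 5.5 Proof of Theorem 3.4

Let $(U,Q)$ have the stationary distribution of the finite lot. Balancing the flow between the levels $u$ and $u+1$ gives
$$\lambda\,\mathbb P(U=u,\ Q<K)=g(u+1)\,\mathbb P(U=u+1).\tag{8}$$
Summing over $u$ shows that $\mathbb E[g(U)]=\lambda_e$. Uncharged EVs depart at rate $\mu\,\mathbb E[U]$, so
$$P_s=1-\frac{\mu\,\mathbb E[U]}{\lambda_e}=\frac{\nu\,\mathbb E[f(U)]}{\lambda_e}.\tag{9}$$
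The same identities hold for the infinite lot with arrival rate $\lambda_e$. There the number of uncharged EVs is a birth-death process with stationary law (3).

*Step 1: admitted EVs see fewer uncharged EVs than average.* Use Lemma 5.2(a), and apply Lemma 5.3 with $\lambda'=\lambda$, $n=q<K$ and $n'=K$. By Lemma 5.1(i), $U$ given $Q=q$ is stochastically smaller than $U$ given $Q=K$. Hence $U$ given $Q<K$ is stochastically smaller than $U$.

Let $\varphi$ be nondecreasing on $\{0,1,\dots\}$, and set $\varphi(-1):=0$. By (8),
$$\mathbb E[g(U)\varphi(U-1)]=\lambda_e\,\mathbb E[\varphi(U)\mid Q<K]\le\lambda_e\,\mathbb E[\varphi(U)].\tag{10}$$

*Step 2: the middle inequality.* As in Stein's method for birth-death laws [5], define
$$\varphi(u):=\frac1{\lambda_e\tilde p(u)}\sum_{j=0}^u\tilde p(j)\big(\mathbb E[\tilde U]-j\big).$$
This function is positive, because $\mathbb E[\tilde U\mid\tilde U\le u]<\mathbb E[\tilde U]$. By (3), it satisfies
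$$\lambda_e\varphi(u)-g(u)\varphi(u-1)=\mathbb E[\tilde U]-u,\qquad u\ge0.\tag{11}$$

We claim that $\varphi$ is nondecreasing. Put
$$\Delta(u):=\varphi(u+1)-\varphi(u),\qquad w(u):=\big(g(u+1)-g(u)\big)\varphi(u)-1.$$
Taking differences in (11) gives
$$\lambda_e\Delta(u)=g(u)\Delta(u-1)+w(u).$$

Suppose that $u_0\ge0$ is the first index with $\Delta(u_0)<0$. Then $w(u_0)<0$. The increments of $g$ are positive and nonincreasing, and $\varphi>0$, so $\Delta(u)<0$ implies $w(u+1)\le w(u)$. By induction, $\lambda_e\Delta(u)\le w(u_0)<0$ for all $u>u_0$. This forces $\varphi(u)\to-\infty$, a contradiction.

Now (10) and (11) give $\mathbb E[U]\le\mathbb E[\tilde U]$. By (9), this is the middle inequality in (2).

*Step 3: the outer inequalities.* Observe that $f(u)=\min\{g(u)/(\mu+\nu),M\}$. By Jensen's inequality,
$$\mathbb E[f(U)]\le\min\Big\{\frac{\lambda_e}{\mu+\nu},M\Big\},$$
so (9) gives $P_s(\lambda,K,M)\le\bar P$.

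Finally, let $Y:=g(\tilde U)/(\mu+\nu)$, which has mean $\lambda_e/(\mu+\nu)$. By (3),
$$\mathbb E[g(\tilde U)^2]=\lambda_e\,\mathbb E[g(\tilde U+1)]\le\lambda_e(\lambda_e+\mu+\nu),$$
so $\operatorname{Var}(Y)\le\lambda_e/(\mu+\nu)$. Therefore
$$\min\{\mathbb E[Y],M\}-\mathbb E[\min\{Y,M\}]\le\mathbb E\big[(\mathbb E[Y]-Y)^+\big]=\tfrac12\,\mathbb E\big|Y-\mathbb E[Y]\big|\le\tfrac12\sqrt{\frac{\lambda_e}{\mu+\nu}}.$$
Multiplying by $\nu/\lambda_e$ gives the first inequality in (2). ∎
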